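# Worst-Case Demand under Overlapping Budgets: Exact and Approximation Algorithms for Monge Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

Robust inventory routing requires a temperature sequence that maximizes a signed sum of daily demands. Bertsimas, Gupta and Tay compute one when demands are convex and non-increasing, all $T$ days have the same variance, and a single budget limits the total deviation. We allow a budget on every window of consecutive days, provided that the budgets satisfy a Monge inequality. This inequality holds for their set, and for central limit bounds imposed on all windows at once with arbitrary daily variances. For temperatures on a grid, we maximize any separable function exactly in pseudo-polynomial time. For real temperatures and their class of demands, we obtain the exact optimum with polynomial work and one convex program, whenever the budgets are polynomially bounded integer combinations of a fixed number of reals. This includes their setting. For arbitrary real Monge budgets and continuous monotone terms whose level sets can be computed, we give an approximation scheme whose operation count is polynomial in $T$ and $1/\varepsilon$ alone. Its error is at most $\varepsilon$ times the largest gain available on one day. Unless P = NP, this scheme cannot be made exact, and neither monotonicity nor the Monge inequality can be dropped from it.

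*Key words*: robust optimization, inventory routing, uncertainty set, non-convex separable optimization, Monge property, polypositroid

## 1. Introduction

A heating oil supplier who plans against uncertain weather must repeatedly find the temperatures that are worst for a proposed delivery plan. Let $x_t=\tau_t-\bar\tau_t$ be the deviation of the temperature from its forecast on day $t\in[T]=\{1,\dots,T\}$. The task is to solve

$$F^*=\max_{x\in\mathcal U}F(x),\qquad F(x)=\sum_{t=1}^T f_t(x_t),\tag{1}$$

over an uncertainty set $\mathcal U$. In the model of Bertsimas, Gupta and Tay (henceforth BGT),

$$f_t(\xi)=a_t\,d_t(\bar\tau_t+\xi),\qquad a_t\in\mathbb R,\quad d_t:\mathbb R\to\mathbb R\text{ convex and non-increasing}.\tag{2}$$

The coefficients may have both signs, so $F$ need be neither convex nor concave. Their Theorem 1 states that the algorithm Opt-Temp, which uses a sort or one convex program, solves (1) over

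$$\mathcal U_{\rm season}=\Big\{x:\ |x_t|\le3\sigma\ \ \forall t,\quad \Big|\sum_{t=1}^Tx_t\Big|\le\Gamma\sigma\sqrt T\Big\}.$$

This result has three restrictions.

- **One budget.** A very cold first half of the season is allowed whenever a warm second half offsets it.
- **One variance.** The sorting argument needs all days to have ranges of the same width.
- **Convex, monotone demand.** Demand that saturates is excluded, as are general signed sums over customers with different breakpoints.

The central limit argument behind the seasonal budget applies equally to shorter windows of consecutive days. This suggests the set

$$\mathcal U_{\rm all}=\Big\{x:\ |x_t|\le3\sigma_t\ \ \forall t,\quad \Big|\sum_{t\in I}x_t\Big|\le\Gamma\Big(\sum_{t\in I}\sigma_t^2\Big)^{1/2}\ \text{ for every window }I\Big\}.$$

For independent Gaussian deviations, a union bound shows that all the window inequalities hold with probability at least $1-\rho$ if $\Gamma=\sqrt{2\ln(T(T+1)/\rho)}$. With $T=151$, $\rho=0.01$ and equal variances, the total deviation over the first 75 days is then below $47\sigma$. In $\mathcal U_{\rm season}$ it can reach $225\sigma$.

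The difficulty is that the windows overlap. Every pair of cumulative sums is constrained, so the usual day-by-day dynamic program would have to remember the history. We overcome this for all *Monge budgets*, a class defined in Section 3 that contains both sets above. Our contributions are the following.

1) **Arbitrary objectives on a grid.** For Monge budgets and any functions $f_t$, we find the best point of $\mathcal U\cap\delta\mathbb Z^T$ in $O(T^3R^2\log(TR))$ operations, where $R$ counts the grid values in the range of the window sums (Theorem 1). For $\mathcal U_{\rm all}$ with equal variances and $\delta\le\Gamma\sigma$, this is $O(T^4(\Gamma\sigma/\delta)^2)$ up to a logarithmic factor.

2) **Exact real optima.** Suppose the finite Monge budgets are integer combinations of $r$ given reals, with coefficients at most $M$ in absolute value. We solve (1)–(2) exactly with $(2TM+1)^{O(r)}$ operations and one convex program (Theorem 2). The setting of BGT has $r=2$ and $M=1$.

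3) **A fully polynomial approximation scheme.** Take any real Monge budgets, and upper semicontinuous monotone $f_t$ with computable level sets. In $O(T^7\varepsilon^{-2}\log(T/\varepsilon))$ operations we find a point of $\mathcal U$ whose error is at most $\varepsilon$ times the largest one-day gain (Theorem 3). On $\mathcal U_{\rm all}$ this gives $F(x)-F(0)\ge(1-\varepsilon)(F^*-F(0))$. No budget is violated, and no convexity or Lipschitz bound is assumed.

4) **Limits.** Exact optimization with binary-encoded Monge budgets is NP-hard. The guarantee of Theorem 3 becomes NP-hard to meet if either monotonicity or the Monge inequality is removed (Theorem 4).

Section 2 discusses earlier work, and Section 3 defines the uncertainty sets. Section 4 contains the decomposition on which our algorithms rest, together with the exact algorithms. Section 5 gives the approximation scheme, Section 6 proves the hardness results, and Section 7 concludes.

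## 2. Related Work

Uncertainty sets derived from limit laws were advocated by Bandi and Bertsimas (2012). Mamani et al. (2017) use central limit bounds on partial sums in inventory management. The closest result to ours is Theorem 1 of BGT, from which we take the problem and the division of days by the sign of $a_t$.

When every $f_t$ is concave, (1) is a convex resource allocation problem. Efficient algorithms are known for polymatroids (Groenevelt 1991) and for nested lower and upper bounds (Vidal et al. 2019). They do not apply to the convex terms in (2).

Non-convex separable problems have been solved by dynamic programming when the constraints are organized along a path or a tree. Exact lot-sizing algorithms go back to Florian and Klein (1971), and Mehiri et al. (2026) give a recent general treatment. From this line of work we borrow the idea of listing the values that an extreme point can take. Fully polynomial approximation schemes are known for capacitated lot-sizing (van Hoesel and Wagelmans 2001) and for allocation in trees (Halman and Wimer 2021). Like many such schemes, ours indexes its table by rounded objective values, following Ibarra and Kim (1975). In those models the constraints fix the decomposition in advance, whereas here it depends on the unknown solution. We know of no earlier pseudo-polynomial algorithm or fully polynomial scheme for (1)–(2) over $\mathcal U_{\rm all}$, even with equal variances and $a\ge0$.

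The polytopes themselves are known. After adding a coordinate that makes the total zero, Monge uncertainty sets are, up to translation, the *polypositroids* of Lam and Postnikov (2020, Theorems 4.3 and 4.9). In particular they are generalized polymatroids, and our Lemma 3 is an instance of the known linking property of such polyhedra (see Frank and Tardos 1988). We include a direct proof.

Chen and Tan (2024) show that Monge quasi-metrics are the boundary distances of directed planar graphs. Our decomposition is inspired by additively weighted Voronoi diagrams in planar graphs (Cabello 2017), and by the idea of recursing on the Voronoi diagram of an unknown solution (Marx and Pilipczuk 2015). Our proofs work directly with the budgets and do not use these results. The new ingredients are the splitting lemma (Lemma 2), and the raising lemma (Lemma 4) that removes the dependence on the size of the numbers.

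## 3. Problem Formulation

Throughout, $T\ge2$. An *operation* is an arithmetic operation, a comparison, or an evaluation of some $f_t$.

### 3.1. Window Budgets

We describe $x$ by a vector $y=(y_0,\dots,y_T)$ with $x_t=y_t-y_{t-1}$. This determines $y$ up to an additive constant, which never matters below. We call $0,\dots,T$ *nodes*, and ordered pairs of distinct nodes *arcs*.

Each arc has a budget $b(p,q)\in[0,\infty]$. The daily budgets $b(t-1,t)$ and $b(t,t-1)$ are finite for $t\in[T]$. We call $y$ *feasible* if

$$y_q-y_p\le b(p,q)\quad\text{for all arcs }(p,q),$$

and we let $\mathcal U$ be the polytope of the corresponding vectors $x$. Thus $0\in\mathcal U$, and for $i<j$ the *window sum* $x_{i+1}+\dots+x_j$ lies between $-b(j,i)$ and $b(i,j)$.

Place the nodes on a circle in their natural order, and draw arcs as straight chords. Two arcs *cross* if their four endpoints are distinct and their chords meet. The budgets are *Monge* if

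$$b(p,q)+b(p',q')\ \ge\ b(p,q')+b(p',q)\qquad\text{whenever }(p,q)\text{ and }(p',q')\text{ cross}.\tag{3}$$

### 3.2. Constructing $\mathcal U$

**Proposition 1.** *The following budgets are Monge.*

*(a) Any budgets for which the windows with a finite bound are pairwise nested or disjoint.*

*(b) The budgets $b(i,j)=g^+(\sum_{t=i+1}^j\sigma_t^2)$ and $b(j,i)=g^-(\sum_{t=i+1}^j\sigma_t^2)$ for $i<j$, where $g^+$ and $g^-$ are non-negative, non-decreasing and concave.*

*(c) Any budgets obtained from Monge budgets by lowering the bounds on single days or on the whole season.*

*In particular, $\mathcal U_{\rm season}$ and $\mathcal U_{\rm all}$ have Monge budgets.*

*Proof:* In (a), no two arcs with finite budgets cross, so the left side of (3) is infinite.

In (b), let the endpoints be $i<j<k<l$. If both arcs point forward, (3) reads $b(i,k)+b(j,l)\ge b(i,l)+b(j,k)$, which follows from concavity of $g^+$. Two backward arcs are handled in the same way with $g^-$. The remaining cases are

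$$b(i,k)+b(l,j)\ge b(i,j)+b(l,k),\qquad b(k,i)+b(j,l)\ge b(j,i)+b(k,l).$$

Both hold term by term, by monotonicity.

In (c), the lowered arcs join neighbors on the circle. They cross nothing, so they occur only on the right side of (3). □

Part (b) also covers budgets proportional to $|I|^H$ for any $0\le H\le1$.

### 3.3. Tight Budgets

From here to the end of Section 5, the budgets are Monge. Let $c(p,q)$ be the length of a shortest path from $p$ to $q$ under the arc lengths $b$, with $c(p,p)=0$. These numbers are finite, satisfy the triangle inequality, and can be computed in $O(T^3)$ operations. Replacing $b$ by $c$ does not change feasibility. Each vector $c(p,\cdot)$ is feasible, so $x_t$ ranges over exactly

$$J_t=[-c(t,t-1),\ c(t-1,t)]$$

as $x$ ranges over $\mathcal U$.

**Lemma 1.** *For $p\ne q$, the difference $c(p,z)-c(q,z)$ is non-decreasing as $z$ moves from $p$ to $q$ along either side of the circle.*

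*Proof:* Let $z$ come before $z'$. We need

$$c(p,z)+c(q,z')\le c(p,z')+c(q,z).$$

If $z=p$ or $z'=q$, this is the triangle inequality. Otherwise $p,z,z',q$ are distinct and lie around the circle in this order. Draw a shortest path from $p$ to $z'$ and one from $q$ to $z$. Their endpoints alternate on the boundary of the disc, so the drawings meet.

If the paths share a node, exchange their remaining parts at that node. Otherwise an arc of one crosses an arc of the other, and we exchange the heads of these arcs, which by (3) does not increase the total length. In either case we obtain walks from $p$ to $z$ and from $q$ to $z'$ of total length at most $c(p,z')+c(q,z)$. □

## 4. Exact Algorithms

### 4.1. Sealed Windows

Write $[p,q]$ for the set of nodes met when moving from $p$ to $q$ in the increasing direction modulo $T+1$, including both ends. Thus $[p,p]=\{p\}$, and for $i<j$,

$$[i,j]=\{i,\dots,j\},\qquad [j,i]=\{j,\dots,T,0,\dots,i\}.$$

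Given values $y_p$ and $y_q$, define

$$\phi_p(z)=y_p+c(p,z),\qquad \Phi_{pq}(z)=\min\{\phi_p(z),\phi_q(z)\}.$$

The number $\phi_p(z)$ is the upper bound that node $p$ imposes on $y_z$. By Lemma 1, $\phi_p-\phi_q$ is non-decreasing from $p$ to $q$ on both sides of the circle. This gives a propagation rule.

> **(P)** Let $p\ne q$ and $\phi_q(z)\le\phi_p(z)$. Walk around the circle from $z$ to $q$, in either direction, without stepping onto $p$ (the walk may start at $p$). Then $\phi_q\le\phi_p$ at every node of the walk.

For $i<j$, we call $(y_i,\dots,y_j)$ *sealed* if

- **(S1)** $\phi_h(z)\ge y_z$ for all $h,z\in[i,j]$, and
- **(S2)** $\phi_h(z)\ge\Phi_{ij}(z)$ for all $h\in[i,j]$ and $z\in[j,i]$.

We use the same word for the increments $(x_{i+1},\dots,x_j)$. Condition (S1) is feasibility inside the window. Condition (S2) says that, outside the window, the upper bounds imposed by the two endpoints imply those imposed by the interior nodes.

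A single day is sealed exactly when $x_t\in J_t$. The whole season is sealed exactly when $x\in\mathcal U$, because for $z\in[T,0]=\{T,0\}$, condition (S1) gives $\phi_h(z)\ge y_z\ge\Phi_{0T}(z)$.

For $i<k<j$, we call $(y_i,y_k,y_j)$ *admissible* if

$$\phi_k\ge\Phi_{ij}\ \text{on }[j,i],\qquad \phi_j\ge\Phi_{ik}\ \text{on }[i,k],\qquad \phi_i\ge\Phi_{kj}\ \text{on }[k,j].\tag{4}$$

This depends on $y$ only through $(s_1,s_2)=(y_k-y_i,\ y_j-y_k)$. Let $A_{ikj}\subseteq\mathbb R^2$ be the set of admissible pairs.

Membership in $A_{ikj}$ can be tested in $O(\log T)$ operations. By Lemma 1, the nodes of $[j,i]$ with $\phi_k<\phi_j$ form a final segment, and those with $\phi_k<\phi_i$ form an initial segment. The first condition in (4) says that these segments are disjoint, which two binary searches decide. The other two conditions are rotations of the first.

**Lemma 2 (Splitting).** *Let $j\ge i+2$. Then $(y_i,\dots,y_j)$ is sealed if and only if there is a node $k$ with $i<k<j$ such that $(y_i,\dots,y_k)$ and $(y_k,\dots,y_j)$ are sealed and $(y_i,y_k,y_j)$ is admissible.*

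*Proof:* Suppose first that such a $k$ exists. For (S1), only nodes in different parts need checking. If $h\in[k,j]$ and $z\in[i,k]$, then

$$\phi_h(z)\ge\Phi_{kj}(z)\ge\Phi_{ik}(z)\ge y_z.$$

The three steps use (S2) for the right part, (4), and (S1) for the left part. The case $h\in[i,k]$, $z\in[k,j]$ is symmetric.

For (S2), let $h\in[i,j]$ and $z\in[j,i]$. Condition (S2) for the part containing $h$ gives $\phi_h(z)\ge\min\{\phi_i(z),\phi_k(z),\phi_j(z)\}$. By (4), this minimum equals $\Phi_{ij}(z)$.

Conversely, suppose that $(y_i,\dots,y_j)$ is sealed.

*Choice of $k$.* By (S1), $\phi_i-\phi_j$ is non-positive at $i$ and non-negative at $j$. Lemma 1 therefore gives a node $m$ with $i\le m<j$, and consecutive nodes $w,w'$ of $[j,i]$, such that

$$\phi_i\le\phi_j\ \text{ on }[i,m]\cup[w',i],\qquad \phi_j\le\phi_i\ \text{ on }[m+1,j]\cup[j,w].\tag{5}$$

Call a node $h$ with $i<h<j$ a *candidate* if

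$$h\le m\ \text{ and }\ \phi_h(m)\le\phi_i(m),\qquad\text{or}\qquad h\ge m+1\ \text{ and }\ \phi_h(m+1)\le\phi_j(m+1).$$

At least one of $m$ and $m+1$ lies strictly between $i$ and $j$, and that node is a candidate by (S1). Let $k$ be a candidate with the smallest value of $\phi_k(w)$.

*Admissibility.* The first condition in (4) is part of (S2).

Suppose $k\le m$. The second condition follows from (5). For the third, $\phi_k(m)\le\phi_i(m)$ and (P) give $\phi_k\le\phi_i$ on $[k,m]$, while (5) gives $\phi_j\le\phi_i$ on $[m+1,j]$.

Suppose $k\ge m+1$. The third condition follows from (5). For the second, we have $\phi_i\le\phi_j$ on $[i,m]$ by (5), and $\phi_k\le\phi_j$ on $[m+1,k]$ by (P).

*The left part is sealed.* Condition (S1) is inherited. For (S2), fix $h$ with $i<h<k$. We show that $\phi_h\ge\Phi_{ik}$ on $[k,i]$.

Case (i): $h$ is a candidate. Then $\phi_k(w)\le\phi_h(w)$, so $\phi_k\le\phi_h$ on $[k,w]$ by (P). On $[w',i]$ we have $\phi_h\ge\Phi_{ij}=\phi_i$, by (S2) and (5).

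Case (ii): $h$ is not a candidate and $h\le m$. Then $\phi_i(m)<\phi_h(m)$, so $\phi_i\le\phi_h$ on $[m,i]$ by (P). This suffices if $k\ge m$. If $k<m$, then $\phi_k(m)\le\phi_i(m)<\phi_h(m)$, so also $\phi_k\le\phi_h$ on $[k,m]$.

Case (iii): $h$ is not a candidate and $h\ge m+1$. Then $k>m+1$ and $\phi_k(m+1)\le\phi_j(m+1)<\phi_h(m+1)$. By (P), $\phi_k\le\phi_h$ on $[k,m+1]$, which contains $[k,i]$.

*The right part is sealed.* Again (S1) is inherited. Fix $h$ with $k<h<j$. We show that $\phi_h\ge\Phi_{kj}$ on $[j,k]$.

Case (i): $h$ is a candidate. Then $\phi_k\le\phi_h$ on $[w,k]$ by (P), and $\phi_h\ge\Phi_{ij}=\phi_j$ on $[j,w]$.

Case (ii): $h$ is not a candidate and $h\ge m+1$. Then $\phi_j(m+1)<\phi_h(m+1)$, so $\phi_j\le\phi_h$ on $[j,m+1]$. This suffices if $k\le m+1$. Otherwise $\phi_k(m+1)\le\phi_j(m+1)<\phi_h(m+1)$, so also $\phi_k\le\phi_h$ on $[m+1,k]$.

Case (iii): $h$ is not a candidate and $h\le m$. Then $k<m$ and $\phi_k(m)\le\phi_i(m)<\phi_h(m)$. Hence $\phi_k\le\phi_h$ on $[m,k]$, which contains $[j,k]$. □

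### 4.2. Temperatures on a Grid

**Summary of algorithm:** By Lemma 2, a vector is feasible exactly when it can be assembled from sealed single days by admissible merges of adjacent windows. Whether a merge is admissible depends only on the two windows and their sums. It is therefore enough to keep one best value for each window and each sum. Algorithm 1 does this for sums in a given finite set $\mathcal S$.

> **Algorithm 1: Window-Temp**
>
> **Input:** Monge budgets $b$, functions $f_t$, and a finite set $\mathcal S\subset\mathbb R$ containing $0$.
>
> 1. Compute $c$.
> 2. For $t\in[T]$ and $s\in\mathcal S$, set $V_{t-1,t}(s)=f_t(s)$ if $s\in J_t$, and $V_{t-1,t}(s)=-\infty$ otherwise.
> 3. In increasing order of $j-i\ge2$, and for each $s\in\mathcal S$, set
> $$V_{ij}(s)=\max\{V_{ik}(s_1)+V_{kj}(s_2):\ i<k<j,\ (s_1,s_2)\in A_{ikj}\cap\mathcal S^2,\ s_1+s_2=s\},$$
> where an empty maximum is $-\infty$.
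> 4. Choose $s$ maximizing $V_{0T}(s)$, trace the maximizers back to single days, and output the resulting vector $x^*$.

**Theorem 1.** *Let the budgets be Monge, let the $f_t:J_t\to\mathbb R$ be arbitrary, and let $R=|\mathcal S|$. Algorithm 1 uses $O(T^3R^2\log(TR))$ operations. Its output lies in $\mathcal U\cap\mathcal S^T$, and $F(x^*)\ge F(x)$ for every $x\in\mathcal U$ whose window sums all lie in $\mathcal S$.*

*In particular, if $\delta>0$ and $\mathcal S=\{s\in\delta\mathbb Z:|s|\le\max_{p,q}c(p,q)\}$, then $x^*$ maximizes $F$ over $\mathcal U\cap\delta\mathbb Z^T$.*

*Proof:* We begin with feasibility. By induction and the "if" part of Lemma 2, tracing back a finite entry $V_{ij}(s)$ gives a sealed vector with entries in $\mathcal S$, sum $s$ and objective value $V_{ij}(s)$. For $(i,j)=(0,T)$, such a vector belongs to $\mathcal U$.

For optimality, let $x\in\mathcal U$ have all its window sums in $\mathcal S$. By induction and the "only if" part of Lemma 2,

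$$V_{ij}(y_j-y_i)\ge\sum_{t=i+1}^jf_t(x_t)$$

whenever $(y_i,\dots,y_j)$ is sealed. The whole season is sealed, so $\max_sV_{0T}(s)\ge F(x)$. Taking $x=0$ shows that this maximum is finite.

Finally, there are $O(T^3R^2)$ choices of $(i,k,j,s_1,s_2)$. Each requires one admissibility test and one search in $\mathcal S$. □

The budgets in Theorem 1 need not lie on the grid. The recursion also gives a linear description of a robust constraint, by the standard passage from dynamic to linear programming (Martin et al. 1990).

**Corollary 1.** *For Monge budgets and the grid set $\mathcal S$ of Theorem 1, the condition "$F(x)\le\theta$ for all $x\in\mathcal U\cap\delta\mathbb Z^T$" is equivalent to the solvability of $O(T^3R^2)$ inequalities. These are linear in $\theta$, in the values $f_t(s)$, and in $O(T^2R)$ auxiliary variables.*

*Proof:* Which entries $V_{ij}(s)$ are finite does not depend on the $f_t$. Introduce a variable $Z_{ij}(s)$ for each finite entry. Require $Z_{t-1,t}(s)\ge f_t(s)$ and $Z_{0T}(s)\le\theta$. Also require $Z_{ij}(s_1+s_2)\ge Z_{ik}(s_1)+Z_{kj}(s_2)$ for each finite term in Step 3. If the condition holds, then $Z=V$ is a solution. Conversely, every solution has $Z\ge V$ by induction, so Theorem 1 gives the condition. □

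In the affinely adaptive model of BGT, the values $f_t(s)$ are affine in the policy coefficients. For grid temperatures, Corollary 1 can therefore replace the generation of temperature scenarios by cutting planes.

### 4.3. Real Temperatures

We next show that the days on which the adversary prefers cold and those on which it prefers warmth can be optimized separately. For the next lemma, we add the increment $x_0=y_0-y_T$ and read indices modulo $T+1$.

**Lemma 3 (Linking).** *For $t=0,\dots,T$, let $\alpha_t\in[-\infty,\infty)$ and $\beta_t\in(-\infty,\infty]$ satisfy $\alpha_t\le\beta_t$. Suppose one feasible vector has increments $x\ge\alpha$, and another has increments $x\le\beta$. Then some feasible vector has $\alpha\le x\le\beta$, and it can be found in $O(T^3)$ operations.*

*Proof:* To the arcs of finite budget, add *upper* arcs $(t-1,t)$ of length $\beta_t$ and *lower* arcs $(t,t-1)$ of length $-\alpha_t$, whenever these lengths are finite. The required vector solves the corresponding system of difference constraints. The Bellman–Ford algorithm finds it unless there is a negative cycle.

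Suppose there is one, and take one with the fewest arcs. It is simple. It contains both an upper and a lower arc, since otherwise one of the two given vectors could not exist.

If two of its arcs cross, both are budget arcs, because upper and lower arcs join neighbors on the circle. Exchanging their heads splits the cycle into two cycles, each with fewer arcs. By (3), one of them is negative, a contradiction. Hence no two arcs of the cycle cross.

If the cycle has two nodes, its length is $\beta_t-\alpha_t\ge0$ for some $t$, again a contradiction. So it has at least three nodes. None of its arcs has nodes of the cycle strictly on both sides, since the rest of the cycle would then cross that arc. The cycle therefore goes around the circle once, in a single direction. An upper arc forces the increasing direction and a lower arc forces the decreasing one, which is impossible. □

Suppose $[T]$ is partitioned into sets $T_1$ and $T_2$, with $f_t$ non-increasing for $t\in T_1$ and non-decreasing for $t\in T_2$. Let $F_1$ and $F_2$ be the corresponding parts of $F$. Given $x^1,x^2\in\mathcal U$, apply Lemma 3 with $\beta_t=x^1_t$ on $T_1$, with $\alpha_t=x^2_t$ on $T_2$, and with all other bounds infinite. We obtain $x\in\mathcal U$ with

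$$F(x)\ge F_1(x^1)+F_2(x^2).\tag{6}$$

Since $F^*\le\max_{\mathcal U}F_1+\max_{\mathcal U}F_2$, the error of $x$ is at most the sum of the errors of $x^1$ and $x^2$.

**Theorem 2.** *Let the budgets be Monge.*

*(a) Let $r,M\ge1$ be integers, and let $\gamma_1,\dots,\gamma_r$ be given reals. Suppose every finite budget equals $\sum_\ell n_\ell\gamma_\ell$ for some integers with $|n_\ell|\le M$. For objectives of the form (2), a maximizer of $F$ over $\mathcal U$ can be found with $(2TM+1)^{O(r)}$ operations and one maximization of a separable concave function over $\mathcal U$.*

*(b) Suppose every finite budget is a multiple of $\delta$, and each $f_t$ is convex on each closed interval between consecutive multiples of $\delta$ in $J_t$. Then the grid solution of Theorem 1 maximizes $F$ over all of $\mathcal U$.*

*Proof:* At a vertex of a polytope defined by bounds on window sums, the tight arcs connect all the nodes when directions are ignored. Otherwise we could shift $y$ slightly up or down on one component. Hence every window sum at a vertex is a signed sum of at most $T$ of the bounds.

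(a) Let $T_1=\{t:a_t\ge0\}$ and $T_2=[T]\setminus T_1$. The function $F_1$ is convex, so it is maximized at a vertex of $\mathcal U$. The window sums of that vertex lie in

$$\mathcal S=\Big\{\sum_\ell n_\ell\gamma_\ell:\ n_\ell\in\mathbb Z,\ |n_\ell|\le TM\Big\},$$

which has at most $(2TM+1)^r$ elements. By Theorem 1, Algorithm 1 finds a maximizer $x^1$ of $F_1$. The function $F_2$ is concave, and the convex program supplies a maximizer $x^2$. Now apply (6).

(b) Any $x\in\mathcal U$ lies in a box $\prod_t[n_t\delta,(n_t+1)\delta]$ with integers $n_t$. The function $F$ is convex on the intersection of this box with $\mathcal U$, so some vertex of the intersection is at least as good as $x$. By the first paragraph, that vertex lies in $\delta\mathbb Z^T$. □

With $\gamma_1=3\sigma$, $\gamma_2=\Gamma\sigma\sqrt T$ and $M=1$, part (a) solves every instance covered by Theorem 1 of BGT, although Opt-Temp is faster on those instances. Part (b) covers arbitrary signed sums of continuous piecewise linear demands whose breakpoints lie on the grid.

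## 5. An Approximation Scheme

We now allow arbitrary real Monge budgets. Since the possible window sums can no longer be listed, we store for each rounded objective value the smallest sum that achieves it. Admissibility is not monotone in the sums, so the smallest sum may not be the one that a later merge needs. The following lemma shows that every larger sum is also available.

**Lemma 4 (Raising).** *Let $(x_{i+1},\dots,x_j)$ be sealed with sum $s$, and let $s\le s'\le c(i,j)$. Then there is a sealed vector $(x'_{i+1},\dots,x'_j)$ with sum $s'$ and $x'_t\ge x_t$ for all $i<t\le j$. It can be found in $O(T^3)$ operations.*

*Proof:* For $-c(j,i)\le u\le c(i,j)$, define

$$Y^u_z=\min\{c(i,z),\ u+c(j,z)\},\qquad z=0,\dots,T.$$

By the triangle inequality, $Y^u$ is feasible. Also $Y^u_i=0$ and $Y^u_j=u$. By (S1), both $s$ and $s'$ lie in this range of $u$.

Consider any $(y_i,\dots,y_j)$ with $y_i=0$ and $y_j=u$, so that $\Phi_{ij}=Y^u$. We claim that it is sealed if and only if its extension by $Y^u$ on $[j,i]$ is feasible. The constraints on arcs starting in $[i,j]$ are exactly (S1) and (S2), which proves the "if" part. For the "only if" part, it remains to check arcs starting at a node $z\in[j,i]$. Those ending in $[j,i]$ are satisfied because $Y^u$ is feasible. For those ending at $h\in[i,j]$, feasibility of $Y^u$ and (S1) give

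$$Y^u_z+c(z,h)\ge Y^u_h=\Phi_{ij}(h)\ge y_h.$$

This proves the claim.

Next, put $D(z)=c(i,z)-c(j,z)$. Then

$$Y^{s'}_z-Y^s_z=\min\{D(z),s'\}-\min\{D(z),s\},$$

which is a non-decreasing function of $D(z)$. By Lemma 1, $D$ is non-increasing as $z$ moves through $[j,i]$ from $j$ to $i$. Hence, for every index $t\in\{0,\dots,T\}\setminus\{i+1,\dots,j\}$, the increment of $Y^{s'}$ at $t$ is at most that of $Y^s$.

For these indices, let $\alpha_t=\beta_t$ be the increment of $Y^{s'}$. For $i<t\le j$, let $\alpha_t=x_t$ and $\beta_t=\infty$. The given vector, extended by $Y^s$, is feasible and has increments at least $\alpha$. The vector $Y^{s'}$ is feasible and has increments at most $\beta$. Lemma 3 gives a feasible vector with increments between $\alpha$ and $\beta$. After a shift, it agrees with $Y^{s'}$ on $[j,i]$. By the claim, its restriction to $[i,j]$ is sealed, with sum $s'$. □

An *inversion* of a monotone function $f_t$ is the computation of the endpoints of $\{\xi\in J_t:f_t(\xi)\ge\theta\}$ for a given $\theta$. Define

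$$\bar f_t=\max_{\xi\in J_t}f_t(\xi),\qquad G=\max_{t\in[T]}\big(\bar f_t-f_t(0)\big).$$

Thus $G$ is the largest gain over the forecast that is available on one day.

**Theorem 3.** *Let the budgets be Monge, and let each $f_t$ be upper semicontinuous and either non-increasing or non-decreasing on $J_t$. For any $0<\varepsilon\le1$, we can find $x\in\mathcal U$ with*

$$F(x)\ge F^*-\varepsilon G$$

*using $O(T^7\varepsilon^{-2}\log(T/\varepsilon))$ operations and $O(T^3/\varepsilon)$ inversions. Moreover:*

*(a) If every $f_t$ is non-negative, then $F(x)\ge(1-\varepsilon)F^*$.*

*(b) If $\mathcal U=\mathcal U_{\rm all}$, then $F(x)-F(0)\ge(1-\varepsilon)(F^*-F(0))$, whatever the signs of the $f_t$.*

*Proof:* If $G=0$, then $x=0$ is optimal, so assume $G>0$. By (6), it suffices to maximize each of $F_1$ and $F_2$ to within $\varepsilon G/2$. Replacing $x$ by $-x$ transposes $b$, preserves (3), and turns non-increasing functions into non-decreasing ones. We may therefore assume that all $f_t$ are non-decreasing, some possibly zero, with $\bar f_t-f_t(0)\le G$.

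*Rounding.* Put $\eta=\varepsilon G/(2T)$ and $K=T\lceil2T/\varepsilon\rceil$. Define the *loss* on day $t$ by

$$\lambda_t(\xi)=\big\lceil(\bar f_t-f_t(\xi))/\eta\big\rceil.$$

It is a non-negative integer, and it is non-increasing in $\xi$. The total loss of $0\in\mathcal U$ is at most $K$. If $\hat x$ minimizes the total loss over $\mathcal U$, then for every $x\in\mathcal U$,

$$\sum_t\big(\bar f_t-f_t(\hat x_t)\big)\le\eta\sum_t\lambda_t(\hat x_t)\le\eta\sum_t\lambda_t(x_t)\le\sum_t\big(\bar f_t-f_t(x_t)\big)+T\eta.$$

Since $T\eta=\varepsilon G/2$, it remains to minimize the total loss exactly.

*The recursion.* For $v=0,\dots,K$, let $W_{ij}(v)$ be the smallest sum of a sealed vector $(x_{i+1},\dots,x_j)$ with total loss at most $v$. Set $W_{ij}(v)=\infty$ if there is no such vector. The minimum is attained, because the sealed vectors form a compact set and the sublevel sets of each $\lambda_t$ are closed.

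By Lemma 4, the sums of the sealed vectors with loss at most $v$ are exactly the numbers $s$ with $W_{ij}(v)\le s\le c(i,j)$. For a single day,

$$W_{t-1,t}(v)=\min\{\xi\in J_t:f_t(\xi)\ge\bar f_t-v\eta\},$$

which takes one inversion. For $j\ge i+2$, Lemma 2 shows that $W_{ij}(v)$ is the minimum of $s_1+s_2$ over all $i<k<j$, all non-negative integers with $v_1+v_2\le v$, and all pairs satisfying

$$(s_1,s_2)\in A_{ikj},\qquad W_{ik}(v_1)\le s_1\le c(i,k),\qquad W_{kj}(v_2)\le s_2\le c(k,j).\tag{7}$$

*Evaluating the recursion.* Fix $i,k,j$. By (4), the set $A_{ikj}$ is an intersection of $O(T)$ sets, each a union of two closed half-planes. Each half-plane bounds one of $s_1$, $s_2$ and $s_1+s_2$.

Let $\mathcal L$ consist of the boundary lines of these half-planes, the lines $s_1=c(i,k)$ and $s_2=c(k,j)$, and the lines $s_1=W_{ik}(v_1)$ and $s_2=W_{kj}(v_2)$ for all finite table entries. Then $|\mathcal L|=O(K)$. For each $(v_1,v_2)$, the region (7) is a finite union of bounded polyhedra, each defined by inequalities whose boundary lines belong to $\mathcal L$. If the region is non-empty, $s_1+s_2$ is therefore minimized at the intersection of two non-parallel lines of $\mathcal L$.

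Enumerate these $O(K^2)$ intersection points. Discard a point if it is not admissible, or if $s_1>c(i,k)$ or $s_2>c(k,j)$. For each remaining point, find the least $v_1$ with $W_{ik}(v_1)\le s_1$ and the least $v_2$ with $W_{kj}(v_2)\le s_2$. The tables are non-increasing, so binary search applies. If both exist and $v_1+v_2\le K$, record $s_1+s_2$ at index $v_1+v_2$.

Every record satisfies (7), and an optimal point for $W_{ij}(v)$ is recorded at an index at most $v$. Hence, once all $k$ have been processed, $W_{ij}(v)$ is the smallest record at an index at most $v$. All the tables take $O(T^3K^2\log K)$ operations and $T(K+1)$ inversions, which gives the stated bounds.

*Recovering a vector.* The minimum total loss is the least $v$ with $W_{0T}(v)<\infty$. To realize a finite entry $W_{ij}(v)$ with $j\ge i+2$, take its optimal record and recursively realize $W_{ik}(v_1)$ and $W_{kj}(v_2)$. Raise the two vectors to sums $s_1$ and $s_2$ by Lemma 4, which does not increase their losses. Their concatenation is sealed by Lemma 2. There are $T-1$ merges, so recovery takes $O(T^4)$ operations.

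*Relative guarantees.* Every value in $J_t$ is taken by $x_t$ at some point of $\mathcal U$. If all terms are non-negative, this gives $G\le\max_t\bar f_t\le F^*$, which proves (a).

In $\mathcal U_{\rm all}$, the budget of a window is at least that of each day in it. A vector with $x_t\in J_t$ and all other entries zero therefore belongs to $\mathcal U_{\rm all}$. Hence $G\le F^*-F(0)$, which proves (b). □

After the inversions, the algorithm only adds, subtracts and compares. For rational budgets and explicitly given rational piecewise linear $f_t$, all the window sums it handles thus have a common denominator of polynomial length. The running time is then polynomial in the bit model as well.

## 6. Limits of Tractability

The reductions below show the role of each assumption. The first is a version of the classical reduction for maximizing a convex function under one knapsack constraint (Sahni 1974).

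**Theorem 4.** *Each of the following tasks is NP-hard for piecewise linear $f_t$ and integer data encoded in binary.*

*(a) Computing $F^*$ for Monge budgets and an objective of the form (2) with all $a_t=1$.*

*(b) Finding $x\in\mathcal U$ with $F(x)\ge F^*-G/2$, for Monge budgets and convex $f_t$ that need not be monotone.*

*(c) Finding $x\in\mathcal U$ with $F(x)\ge F^*-G/2$, or maximizing $F$ over $\mathcal U\cap\mathbb Z^T$, for budgets in $\{0,1\}$ that need not be Monge. This holds even if $f_t(\xi)=\max(0,-\xi)$ for all $t$.*

*Proof:* We reduce from Subset Sum and Partition (Karp 1972), and from unweighted Maximum Cut (Garey et al. 1976). The budgets in (a) and (b) are Monge by Proposition 1(a).

(a) Given positive integers $\omega_1,\dots,\omega_T$ and $B$, impose $-\omega_t\le x_t\le0$ and $\sum_tx_t\ge-B$. Let $f_t(\xi)=\max(0,-2\xi-\omega_t)$. On $[-\omega_t,0]$ we have $f_t(\xi)\le-\xi$, with equality exactly at the endpoints. Hence $F^*=B$ if and only if some subset of the $\omega_t$ sums to $B$.

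(b) Given positive integers $\omega_t$, impose $|x_t|\le\omega_t$ and $\sum_tx_t=0$. Let $f_t(\xi)=\max(0,|\xi|-\omega_t+1)$. Then $0\le f_t\le1$, so $G\le1$. If the $\omega_t$ can be split into two parts of equal sum, then $F^*=T$.

Conversely, suppose $F(x)>T-1$. Every term is then positive, so $\sum_t(\omega_t-|x_t|)=T-F(x)<1$. Since $\sum_tx_t=0$, the integer $\sum_t\operatorname{sign}(x_t)\,\omega_t$ has absolute value below $1$, and so it is zero. Testing whether $F(x)>T-1$ thus decides Partition.

(c) Take a connected graph with edge set $E\ne\emptyset$. Let $\nu_0,\dots,\nu_T$ be a closed walk that uses each edge once in each direction. Set $b(p,q)=0$ if $\nu_p=\nu_q$, and $b(p,q)=1$ otherwise. Up to a shift, the feasible vectors are exactly those of the form $y_p=\pi(\nu_p)$, where $\pi$ maps the vertices to the unit interval. For such a vector,

$$F(x)=\sum_{\{u,u'\}\in E}|\pi(u)-\pi(u')|.$$

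This convex function of $\pi$ is maximized at a 0–1 vector. Both $F^*$ and the grid optimum therefore equal the size of a maximum cut. Since $G\le1$, any $x\in\mathcal U$ with $F(x)\ge F^*-G/2$ reveals $F^*=\lceil F(x)\rceil$. □

## 7. Conclusion

Worst-case demand remains tractable when one seasonal budget is replaced by Monge budgets on all windows. On a grid, every separable objective can be maximized exactly in pseudo-polynomial time. For real data and upper semicontinuous monotone terms that can be inverted, there is a fully polynomial approximation scheme, with no assumption of convexity or equal variances. Both results rest on the fact that a feasible temperature sequence has a triangulation that certifies all its budgets through tests on three cumulative sums at a time.

Our results are theoretical. The polynomials have high degree, and we have not tested the algorithms inside a routing model. We also leave open the complexity of computing the exact real optimum over $\mathcal U_{\rm all}$ with equal variances, which neither Theorem 2 nor Theorem 4 settles.

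## References

Bandi, C., D. Bertsimas. 2012. Tractable stochastic analysis in high dimensions via robust optimization. *Mathematical Programming* **134**(1) 23–70.

Bertsimas, D., S. Gupta, J. Tay. Scalable robust and adaptive inventory routing. Manuscript.

Cabello, S. 2017. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. arXiv:1702.07815.

Chen, Y., Z. Tan. 2024. Paths and intersections: Characterization of quasi-metrics in directed Okamura-Seymour instances. arXiv:2410.19246.

Florian, M., M. Klein. 1971. Deterministic production planning with concave costs and capacity constraints. *Management Science* **18**(1) 12–20.

Frank, A., É. Tardos. 1988. Generalized polymatroids and submodular flows. *Mathematical Programming* **42** 489–563.

Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* **1**(3) 237–267.

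Groenevelt, H. 1991. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research* **54**(2) 227–236.

Halman, N., S. Wimer. 2021. Resource allocation in rooted trees subject to sum constraints and nonlinear cost functions. *Information Processing Letters* **170** 106114.

Ibarra, O. H., C. E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* **22**(4) 463–468.

Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, 85–103.

Lam, T., A. Postnikov. 2020. Polypositroids. arXiv:2010.07120.

Mamani, H., S. Nassiri, M. R. Wagner. 2017. Closed-form solutions for robust inventory management. *Management Science* **63**(5) 1625–1643.

Martin, R. K., R. L. Rardin, B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming. *Operations Research* **38**(1) 127–138.

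Marx, D., M. Pilipczuk. 2015. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476.

Mehiri, E.-M., N. Absi, E. Suzanne. 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Sahni, S. 1974. Computationally related problems. *SIAM Journal on Computing* **3**(4) 262–279.

van Hoesel, C. P. M., A. P. M. Wagelmans. 2001. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research* **26**(2) 339–357.

Vidal, T., D. Gribel, P. Jaillet. 2019. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization* **1**(1) 71–90.
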